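# Column-wise and angle-independent convergence conditions for modulus-based methods for complex-valued horizontal linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Keywords:** Complex horizontal linear complementarity problems; Modulus-based methods; AOR splittings; Column representatives; H-matrices

**Abstract.** We study modulus-based accelerated over-relaxation (AOR) methods, with parameters $\alpha>0$ and $\beta$, for the complex-valued horizontal linear complementarity problem. The convergence theorems of Mezzadri and Galligani compare the two matrices of an equivalent real problem entry by entry. For real forms with positive diagonals, we replace their hypotheses by a strictly weaker column-wise condition, which is a linear feasibility problem. When the parameter matrix equalizes the two diagonals and $0\le\beta\le\alpha$, convergence follows from an explicit bound on a Jacobi-type spectral radius. For $1\le\alpha<2$ this bound cannot be enlarged.

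We then split the complex matrices themselves and obtain a convergence condition that does not involve the angles of the problem. If $0\le\beta\le\alpha\le1$ or $\beta\in\{0,\alpha\}$, this condition is necessary and sufficient for convergence on all problems obtained by multiplying corresponding off-diagonal entries of the two matrices by common factors of modulus at most one. For $\alpha\le1$ it is also equivalent to the unique solvability of all these problems.

## 1. Introduction

Given $\tilde A,\tilde B\in\mathbb C^{n\times n}$, $\tilde q\in\mathbb C^n$ and $\gamma\in[0,\frac\pi2]^n$, the complex-valued horizontal linear complementarity problem (CHLCP) asks for $\tilde z,\tilde w\in\mathbb C^n$ such that

$$\tilde A\tilde z-\tilde B\tilde w=\tilde q;\qquad |\arg\tilde z|\le\gamma;\qquad |\arg\tilde w|\le\tfrac\pi2e-\gamma;\qquad \operatorname{Re}(\tilde z^*\tilde w)=0. \tag{1.1}$$

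Here $e$ is the vector of ones, inequalities are component-wise, and a zero entry satisfies every bound on its argument.

The CHLCP was introduced by Mezzadri and Galligani [1]. For $\tilde B=I$ it is the complex linear complementarity problem (CLCP) of McCallum [2,3], to which Li and Wu [4] adapted Bai's modulus-based methods [5]. Modulus-based methods for the real horizontal problem (HLCP) were developed in [6,7].

In [1], problem (1.1) is rewritten as an HLCP with matrices $A,B$ of order $2n$. It is then solved by standard and accelerated modulus-based AOR methods with a positive diagonal parameter matrix $\Omega$. The main results, [1, Theorems 3.2 and 3.3], give convergence for $0<\beta\le\alpha\le1$ and for some $\alpha>1$. They assume that $A$ is an $H_+$-matrix, that certain splitting matrices are $H_+$- or M-matrices, and that the entries satisfy conditions which ensure

$$D_B\Omega\ge D_A,\qquad |L_B|\Omega\le|L_A|,\qquad |U_B|\Omega\le|U_A|. \tag{1.2}$$

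Throughout, $X=D_X-L_X-U_X$ is the decomposition of a matrix into diagonal, strictly lower and strictly upper triangular parts.

These hypotheses have two limitations. First, (1.2) fails, even with $A$ and $B$ exchanged, as soon as each matrix has a nonzero entry where the other vanishes. The analyses in [6,7] also compare the two matrices entry by entry. Second, the $H_+$ property depends on $\gamma$, and it can fail for strictly diagonally dominant complex data. We address both points as follows.

- For real forms with positive diagonals, we prove convergence under a condition on the columns that requires no comparison between $A$ and $B$ (Theorem 3.2). This strictly extends [1, Theorems 3.2 and 3.3].
- For $\Omega=D_AD_B^{-1}$ and $0\le\beta\le\alpha$, we derive a threshold for a spectral radius $\mu_{\mathbb R}$ and prove that it is optimal for $1\le\alpha<2$ (Theorem 3.3). It equals $1$ for the standard Jacobi and accelerated Gauss–Seidel methods. It equals $\frac12$ for the standard Gauss–Seidel and accelerated Jacobi methods.
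- When $\operatorname{Re}(\tilde a_{jj}\overline{\tilde b_{jj}})>0$ for all $j$, we define a number $\mu_{\mathbb C}$ from $\tilde A,\tilde B$ alone. If $\mu_{\mathbb C}<1$, the method based on AOR splittings of $\tilde A,\tilde B$ converges for every $\gamma$ whenever $0\le\beta\le\alpha<2/(1+\mu_{\mathbb C})$ (Theorem 3.4).
- These last conditions are also necessary if convergence is to persist when corresponding off-diagonal entries are rotated or shrunk by common factors, provided that $\alpha\le1$ or $\beta\in\{0,\alpha\}$ (Theorem 3.5).

Several ingredients have precedents. Projected Jacobi and Gauss–Seidel methods for real HLCPs were analyzed under diagonal dominance in [8], and our complex splitting is their analogue for (1.1). Column representatives govern the solvability of real HLCPs [9], and their diagonal dominance and H-matrix properties were studied in [10]. In [11], error bounds are derived both from an entrywise condition and from column diagonal dominance. Theorem 3.5 is modeled on Varga's characterization of H-matrices through relaxation methods on equimodular sets [12]. Block relaxation for non-horizontal problems over products of convex sets is classical; see [13]. Lemma 3.2 is a known property of nonnegative matrices with independently chosen columns [14,15], and we include its short proof.

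Section 2 brings the algorithms into a common form. Section 3 contains the convergence and optimality results. Section 4 applies them to the test problems of [1], and Section 5 concludes.

Absolute values, maxima and minima of matrices are entrywise. The comparison matrix $\langle X\rangle$ has diagonal entries $|x_{jj}|$ and off-diagonal entries $-|x_{ij}|$. A matrix $V$ with nonpositive off-diagonal entries is a (nonsingular) M-matrix if and only if $p^TV>0$ for some $p>0$. We call $X$ an H-matrix if $\langle X\rangle$ is an M-matrix, and an $H_+$-matrix if its diagonal is also positive. For these notions and for Perron–Frobenius theory we refer to [16]. We always assume $\alpha>0$.

## 2. Formulations and algorithms for the CHLCP

### 2.1. The real and the complex form of the problem

Whenever the real form is used, we assume $0<\gamma_j<\frac\pi2$. Let $\Gamma=\operatorname{diag}(\tan\gamma_j)$ and

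$$\tilde X_{RI}=\begin{pmatrix}\operatorname{Re}\tilde X&-\operatorname{Im}\tilde X\\ \operatorname{Im}\tilde X&\operatorname{Re}\tilde X\end{pmatrix},\qquad T_1=\frac12\begin{pmatrix}\Gamma^{-1}&\Gamma^{-1}\\ I&-I\end{pmatrix},\qquad T_2=\frac12\begin{pmatrix}\Gamma&\Gamma\\ I&-I\end{pmatrix}.$$

As shown in [1,3], the substitution $(\operatorname{Re}\tilde z;\operatorname{Im}\tilde z)=T_1z$, $(\operatorname{Re}\tilde w;\operatorname{Im}\tilde w)=T_2w$ turns (1.1) into the HLCP $Az-Bw=q$, $z,w\ge0$, $z^Tw=0$, where

$$A=T_0\tilde A_{RI}T_1,\qquad B=T_0\tilde B_{RI}T_2,\qquad q=T_0(\operatorname{Re}\tilde q;\operatorname{Im}\tilde q). \tag{2.1}$$

The general formulation of [1] has $T_0=2\operatorname{diag}(I,-I)$, and its formulation for commuting matrices has $T_0=T_2^{-1}$. We allow either choice and do not assume commutativity.

Both (1.1) and its real form are instances of the following problem over $\mathbb F\in\{\mathbb R,\mathbb C\}$:

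$$Az-Bw=q,\qquad (z_j,w_j)\in\mathcal C_j:=\{(s,t)\in K_j\times K_j':\operatorname{Re}(\bar st)=0\}\quad\text{for all }j. \tag{2.2}$$

For $\mathbb F=\mathbb R$ we take $K_j=K_j'=[0,\infty)$. For $\mathbb F=\mathbb C$ we take the sectors $K_j=\{|\arg s|\le\gamma_j\}$ and $K_j'=\{|\arg t|\le\frac\pi2-\gamma_j\}$. In both cases $K_j'$ is the dual cone of $K_j$. We call $(z,w)$ *complementary* if $(z_j,w_j)\in\mathcal C_j$ for all $j$. Tildes are omitted in statements that cover both fields.

### 2.2. Modulus-based algorithms

#### 2.2.1. A common form

Consider splittings $A=M_{A_l}-N_{A_l}$ and $B=M_{B_l}-N_{B_l}$, $l=1,2$, of the real matrices, and set

$$M=M_{A_1}+M_{B_1}\Omega,\quad N=N_{A_1}+N_{B_1}\Omega,\quad E=N_{B_2}\Omega-N_{A_2},\quad F=M_{B_2}\Omega-M_{A_2}.$$

**Method 1** ([1, Methods 2 and 3]). *Given $r>0$ and $x^{(0)}\in\mathbb R^{2n}$, compute $x^{(k+1)}$ from*

$$Mx^{(k+1)}+E|x^{(k+1)}|=Nx^{(k)}+F|x^{(k)}|+rq.$$

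*Each iterate $x$ defines $z=(|x|+x)/r$ and $w=\Omega(|x|-x)/r$.*

The map $x\mapsto(z,w)$ is a homeomorphism onto the complementary pairs, with $x=\frac r2(z-\Omega^{-1}w)$ and $|x|=\frac r2(z+\Omega^{-1}w)$. Method 1 is therefore equivalent to

$$P_Az^{(k+1)}-P_Bw^{(k+1)}=Q_Az^{(k)}-Q_Bw^{(k)}+q,\qquad (z^{(k+1)},w^{(k+1)})\text{ complementary}, \tag{2.3}$$

where

$$2P_A=M+E,\quad 2P_B\Omega=M-E,\quad 2Q_A=N+F,\quad 2Q_B\Omega=N-F. \tag{2.4}$$

These matrices satisfy $A=P_A-Q_A$ and $B=P_B-Q_B$. Conversely, any two splittings arise in this way: take $M_{A_1}=-N_{A_2}=P_A$ and $M_{B_1}=-N_{B_2}=P_B$.

We say that a method *converges* for $(A,B)$ if the following holds for every $q$. The problem has exactly one solution and, from every complementary starting pair, the iterates are uniquely defined and tend to that solution.

#### 2.2.2. AOR splittings

Put $D=D_A+D_B\Omega$ and $L=L_A+L_B\Omega$. Both AOR methods of [1] have $M=(D-\beta L)/\alpha$. The standard method (MAOR) has $E=0$, and the accelerated method (AMAOR) has $E=L_B\Omega-L_A$. To treat them together we set

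$$\delta=\begin{cases}\beta&\text{for MAOR},\\ \alpha-\beta&\text{for AMAOR},\end{cases}\qquad \tau=\frac\delta\alpha. \tag{2.5}$$

The Jacobi and Gauss–Seidel methods correspond to $(\alpha,\beta)=(1,0)$ and $(1,1)$, and successive over-relaxation (SOR) to $\beta=\alpha$.

One can also split the matrices before passing to the real form.

**Method 2** (Complex AOR, CAOR). *Apply (2.3) over $\mathbb C$ to (1.1), with*

$$\tilde P_A=\frac{D_{\tilde A}-\beta L_{\tilde A}}\alpha,\qquad \tilde P_B=\frac{D_{\tilde B}-\beta L_{\tilde B}}\alpha .$$

For $0<\gamma_j<\frac\pi2$, this is the instance of Method 1 with $P_A=T_0(\tilde P_A)_{RI}T_1$ and $P_B=T_0(\tilde P_B)_{RI}T_2$.

A step is a forward substitution through $n$ scalar problems $as-bt=y$, $(s,t)\in\mathcal C_j$, where $a=\tilde a_{jj}$ and $b=\tilde b_{jj}$. If $\operatorname{Re}(a\bar b)>0$, each has exactly one solution by Lemma 3.1 below. Either $s=0$, or $t=0$, or $s$ lies on an edge of $K_j$ and $t$ is orthogonal to it. So only four candidates need to be tested:

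$$s=0,\qquad s=\frac ya,\qquad s=g\,\frac{\operatorname{Re}(\bar g\,y/b)}{\operatorname{Re}(a/b)}\quad\text{with }g=\exp(\pm\mathrm i\gamma_j).$$

## 3. Convergence analysis

### 3.1. Auxiliary lemmas

For $a,b\in\mathbb F$ with $\operatorname{Re}(a\bar b)>0$ and $\zeta\in\mathbb F$, define

$$u(\zeta)=\frac{\bar b+b\zeta}{2\operatorname{Re}(a\bar b)},\qquad v(\zeta)=\frac{\bar a-a\zeta}{2\operatorname{Re}(a\bar b)}. \tag{3.1}$$

Direct computation gives

$$au(\zeta)+bv(\zeta)=1,\qquad \operatorname{Re}\big(\overline{u(\zeta)}\,v(\zeta)\big)=\frac{1-|\zeta|^2}{4\operatorname{Re}(a\bar b)}. \tag{3.2}$$

Since $b\neq0$, every solution of $au+bv=1$ has the form (3.1).

**Lemma 3.1.** *Let $\operatorname{Re}(a\bar b)>0$. For each $y\in\mathbb F$, exactly one $(s,t)\in\mathcal C_j$ satisfies $as-bt=y$. If $(s',t')$ corresponds to $y'$, there is $\zeta\in\mathbb F$ with $|\zeta|\le1$ such that*

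$$s-s'=u(\zeta)(y-y'),\qquad t-t'=-v(\zeta)(y-y').$$

**Proof.** Let $\Pi$ be the Euclidean projection onto $K_j$ and let $\eta>0$. Then $(s,t)\in\mathcal C_j$ if and only if $s=\Pi(s-\eta t)$. Eliminating $t$ gives

$$s=\Pi\big((1-\eta a/b)s+\eta y/b\big).$$

Since $\operatorname{Re}(a/b)>0$, the right-hand side is a contraction for small $\eta$. This proves the first claim.

The second claim is now trivial for $y=y'$. Otherwise, the quotients $u=(s-s')/(y-y')$ and $v=-(t-t')/(y-y')$ satisfy $au+bv=1$ and

$$|y-y'|^2\operatorname{Re}(\bar uv)=\operatorname{Re}(\bar st')+\operatorname{Re}(\overline{s'}t)\ge0.$$

They therefore have the form (3.1), and $|\zeta|\le1$ by (3.2). □

From now on $\zeta$ is a vector over $\mathbb F$, and $\mathbb T$ is the set of such vectors with $|\zeta_j|=1$ for all $j$.

**Lemma 3.2** (cf. [14,15]). *Let $X(\zeta)\ge0$ be a square matrix whose entries in column $j$ are continuous convex functions of $\zeta_j$ alone. If $\theta>\max_{\zeta\in\mathbb T}\rho(X(\zeta))$, there is $p>0$ such that $p^TX(\zeta)\le\theta p^T$ whenever $|\zeta|\le e$.*

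**Proof.** Put $X_\varepsilon=X+\varepsilon ee^T$. By compactness, $\rho_\varepsilon:=\max_{\mathbb T}\rho(X_\varepsilon(\zeta))\le\theta$ for some $\varepsilon>0$. Let $\zeta^\circ$ attain this maximum, and let $p>0$ be a left Perron vector of $X_\varepsilon(\zeta^\circ)$.

Suppose that $(p^TX_\varepsilon(\zeta))_j>\rho_\varepsilon p_j$ for some $\zeta\in\mathbb T$ and some $j$. Replacing $\zeta_j^\circ$ by $\zeta_j$ gives a positive matrix $Y$ of the same family with $p^TY\ge\rho_\varepsilon p^T$ and $p^TY\ne\rho_\varepsilon p^T$. Multiplying by a right Perron vector of $Y$ gives $\rho(Y)>\rho_\varepsilon$, a contradiction. The claim thus holds on $\mathbb T$, and it extends to $|\zeta|\le e$ by convexity. □

The next lemma shows that, after a rotation, the extreme cases $|\zeta_j|=1$ of Lemma 3.1 occur for every angle.

**Lemma 3.3.** *Let $\mathbb F=\mathbb C$, $g_j=\exp(\mathrm i\gamma_j)$ and $h_j=-\mathrm ig_j$. If $\operatorname{Re}(\bar uv)=0$, there is $\phi$ with $|\phi|=1$ such that $(g_j+\sigma\phi u,\ h_j-\sigma\phi v)\in\mathcal C_j$ for all real $\sigma$ near zero.*

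**Proof.** We have $g_j\in K_j$, $h_j\in K_j'$ and $\operatorname{Re}(\bar g_jh_j)=0$. Hence $(sg_j,th_j)\in\mathcal C_j$ for all $s,t\ge0$. Since $u$ and $v$ are orthogonal vectors of the plane, one rotation $\phi$ maps $u$ into $\mathbb Rg_j$ and $v$ into $\mathbb Rh_j$. □

We call a pair $(A,B)$ *admissible* if $\operatorname{Re}(a_{jj}\bar b_{jj})>0$ for all $j$. For such a pair, let $\Delta_u(\zeta),\Delta_v(\zeta)$ be the diagonal matrices obtained by applying (3.1) to $a_{jj},b_{jj},\zeta_j$. Define

$$J(\zeta)=I-A\Delta_u(\zeta)-B\Delta_v(\zeta),\qquad \mu=\max_{\zeta\in\mathbb T}\rho(|J(\zeta)|). \tag{3.3}$$

By (3.2), $J(\zeta)$ has zero diagonal. We write $\mu_{\mathbb C}$ for the value of $\mu$ for $(\tilde A,\tilde B)$ over $\mathbb C$, and $\mu_{\mathbb R}$ for its value for the real form over $\mathbb R$.

**Remark 3.1.** Over $\mathbb R$ we have $\zeta_j=\pm1$ and $J(\zeta)=I-CD_C^{-1}$. Here $C$ ranges over the column representatives of $(A,B)$, whose $j$th column is that of $A$ or that of $B$. By Lemma 3.2, $\mu_{\mathbb R}<1$ if and only if $p^T\langle A\rangle>0$ and $p^T\langle B\rangle>0$ for a common $p>0$.

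### 3.2. Convergence for general splittings

**Theorem 3.1.** *Let $A=P_A-Q_A$ and $B=P_B-Q_B$ over $\mathbb F$, with $(P_A,P_B)$ admissible. Form $\Delta_u,\Delta_v$ from the diagonals of $P_A,P_B$, and set*

$$G(\zeta)=I-P_A\Delta_u(\zeta)-P_B\Delta_v(\zeta),\qquad H(\zeta)=Q_A\Delta_u(\zeta)+Q_B\Delta_v(\zeta).$$

*If $\theta_0:=\max_{\mathbb T}\rho(|G(\zeta)|+|H(\zeta)|)<1$, then (2.3) converges. The error is $O(\theta^k)$ for every $\theta>\theta_0$.*

**Proof.** By Lemma 3.1, the vector $y=D_{P_A}z-D_{P_B}w$ parametrizes the complementary pairs, and $z(y),w(y)$ are Lipschitz continuous. Put

$$f_1(y)=y-P_Az(y)+P_Bw(y),\qquad f_2(y)=Q_Az(y)-Q_Bw(y).$$

Problem (2.2) and iteration (2.3) become, respectively,

$$y=f_1(y)+f_2(y)+q,\qquad y^{(k+1)}=f_1(y^{(k+1)})+f_2(y^{(k)})+q.$$

For any $y,y'$, Lemma 3.1 gives a single $\zeta$ with $|\zeta|\le e$ such that

$$f_1(y)-f_1(y')=G(\zeta)(y-y'),\qquad f_2(y)-f_2(y')=H(\zeta)(y-y').$$

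Fix $\theta\in(\theta_0,1)$, take $p$ from Lemma 3.2 applied to $|G|+|H|$, and let $\|y\|=p^T|y|$. Then

$$\|f_1(y)-f_1(y')\|+\|f_2(y)-f_2(y')\|\le\theta\|y-y'\|. \tag{3.4}$$

Thus $f_1$ and $f_1+f_2$ are contractions. Every step is therefore uniquely defined, and the problem has a unique solution $y^\star$.

Let

$$\varepsilon_k=\|y^{(k)}-y^\star\|-\|f_1(y^{(k)})-f_1(y^\star)\|\ \ge\ (1-\theta)\|y^{(k)}-y^\star\|.$$

By the triangle inequality and (3.4),

$$\varepsilon_{k+1}\le\|f_2(y^{(k)})-f_2(y^\star)\|\le\theta\|y^{(k)}-y^\star\|-\|f_1(y^{(k)})-f_1(y^\star)\|\le\theta\varepsilon_k .$$

Hence $\|y^{(k)}-y^\star\|\le\theta^k\varepsilon_0/(1-\theta)$. □

**Corollary 3.1.** *Method 1 converges if $P_A,P_B$ in (2.4) have positive diagonals and some $p>0$ satisfies*

$$p^T(\langle P_A\rangle-|Q_A|)>0,\qquad p^T(\langle P_B\rangle-|Q_B|)>0. \tag{3.5}$$

**Proof.** For $\zeta_j=\pm1$, column $j$ of $I-|G(\zeta)|-|H(\zeta)|$ is a positive multiple of column $j$ of one of the two matrices in (3.5). Hence $p^T(|G|+|H|)<p^T$ on the finite set $\mathbb T$, and $\theta_0<1$. □

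**Remark 3.2.** The usual H-matrix argument, followed in [1], takes $M$ with positive diagonal and shows that

$$V=\langle M\rangle-|E|-|N|-|F| \tag{3.6}$$

is an M-matrix. In that case $M\pm E$ have positive diagonals and $\langle M\pm E\rangle-|N\pm F|\ge V$, so (3.5) holds. Every condition proved through (3.6) is therefore a special case of Corollary 3.1.

### 3.3. Convergence theorems for the standard and accelerated AOR methods

**Theorem 3.2.** *Let $A,B$ in (2.1) have positive diagonals. Let $\Omega$ be any positive diagonal matrix, let $\alpha>0$ and $\beta\in\mathbb R$, and define $\tau$ by (2.5). For $C\in\{A,B\Omega\}$ put*

$$V_C=\min\Big\{D_C,\ \frac D\alpha-D_C\Big\}-|U_C|-\Big|L_C-\frac\tau2L\Big|-\frac{|\tau|}2|L|.$$

*If some $p>0$ satisfies $p^TV_A>0$ and $p^TV_{B\Omega}>0$, then the corresponding method, MAOR or AMAOR, converges. In particular, (1.1) has a unique solution for every $\tilde q$.*

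**Proof.** Write $P_{B\Omega}=P_B\Omega$ and $Q_{B\Omega}=Q_B\Omega$. For MAOR, (2.4) gives

$$P_C=\frac D{2\alpha}-\frac\tau2L,\qquad Q_C=\Big(\frac D{2\alpha}-D_C\Big)+\Big(L_C-\frac\tau2L\Big)+U_C. \tag{3.7}$$

For AMAOR we have $E=L-2L_A$ and $-E=L-2L_B\Omega$, so

$$P_C=\frac D{2\alpha}-\Big(L_C-\frac\tau2L\Big),\qquad Q_C=\Big(\frac D{2\alpha}-D_C\Big)+\frac\tau2L+U_C. \tag{3.8}$$

In both cases $\langle P_C\rangle-|Q_C|=V_C$, and Corollary 3.1 applies. □

The proof does not use the block structure of (2.1), so the theorem holds for all real HLCPs with positive diagonals.

If $0\le\beta\le\alpha$, then $0\le\tau\le1$. Let $C'$ be the other member of $\{A,B\Omega\}$. We have $L_C-\frac\tau2L=(1-\tau)L_C+\frac\tau2(L_C-L_{C'})$, and $|a+b|+|a-b|=2\max\{|a|,|b|\}$ for real $a,b$. Therefore

$$V_C\ge\min\Big\{D_C,\ \frac D\alpha-D_C\Big\}-|U_C|-(1-\tau)|L_C|-\tau\max\{|L_C|,|L_{C'}|\}. \tag{3.9}$$

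This recovers [1, Theorems 3.2 and 3.3] without their assumptions on the splitting matrices and without assuming unique solvability.

**Corollary 3.2.** *Let $A$ be an $H_+$-matrix, let (1.2) hold, and let $0\le\beta\le\alpha$. The hypothesis of Theorem 3.2 holds for both methods if $\alpha\le1$. It also holds if $1<\alpha<2$ and, for some $\kappa>\frac\alpha2$, we have $\Omega\le\frac{\alpha}{2\kappa(\alpha-1)}D_AD_B^{-1}$ and $A-(1-\nu)D_A$ is an $H_+$-matrix, where $\nu=\frac{2\kappa-\alpha}{2\alpha\kappa}$.*

**Proof.** By (1.2) and (3.9), both matrices $V_C$ are bounded below by

$$\min\{D_A,\ D/\alpha-D_B\Omega\}-|L_A|-|U_A|.$$

For $\alpha\le1$ this matrix is $\langle A\rangle$. In the second case $0<\nu<1$ and

$$\frac D\alpha-D_B\Omega=\frac{D_A}\alpha-\frac{\alpha-1}\alpha D_B\Omega\ge\nu D_A,$$

so the lower bound is at least $\langle A-(1-\nu)D_A\rangle$. In either case $V_A$ and $V_{B\Omega}$ dominate a common M-matrix, which supplies $p$. □

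When $\Omega$ equalizes the diagonals, we obtain a condition on the single number $\mu_{\mathbb R}$.

**Theorem 3.3.** *Consider MAOR or AMAOR with $0\le\beta\le\alpha<2$ and $\Omega=D_AD_B^{-1}$, for real forms with positive diagonals. With $\delta$ as in (2.5), let*

$$\mu^\star=\frac{\min\{\alpha,\,2-\alpha\}}{\alpha+\delta}.$$

*(a) The method converges if $\mu_{\mathbb R}<\mu^\star$.*

*(b) Suppose that $\alpha\ge1$ or $\delta=0$. For every $\mu_0>\mu^\star$ there is a CHLCP whose real form, with $T_0=T_2^{-1}$, has $\mu_{\mathbb R}<\mu_0$ and for which the method does not converge.*

**Proof.** (a) Choose $\theta\in(\mu_{\mathbb R},\mu^\star)$. Both $A$ and $B\Omega$ have diagonal $D_A$. By Lemma 3.2, some $p>0$ satisfies $p^T(|L_C|+|U_C|)\le\theta p^TD_A$ for both choices of $C$. Bounding the maximum in (3.9) by the sum gives

$$p^TV_C\ge\big(\min\{1,\tfrac2\alpha-1\}-(1+\tau)\theta\big)\,p^TD_A>0.$$

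(b) If $\gamma=\frac\pi4e$, $T_0=T_2^{-1}$ and $\tilde A,\tilde B$ are real, the real form consists of two uncoupled copies of the HLCP with matrices $\tilde A,\tilde B$. It is therefore enough to construct real pairs $(A,B)$ with unit diagonals. For these, $\Omega=I$.

If $\delta=0$ and $\alpha<1$, then $\mu^\star=1$. The pair $A=B=ee^T$ of order two has $\mu_{\mathbb R}=1$, and the problem is unsolvable for some $q$.

Now let $\alpha\ge1$ and take $q=Ae$. If $(P_A+Q_A)\xi=0$ for a real $\xi\ne0$, then for small $\sigma>0$ the pairs $(e+\sigma\xi,0)$ and $(e-\sigma\xi,0)$ form a cycle of (2.3). Put $\varsigma=1$ for MAOR and $\varsigma=-1$ for AMAOR. By (3.7) and (3.8), the condition on $\xi$ is

$$(2-\alpha)\xi=\big(\varsigma(\delta L-\alpha L_A)-\alpha U_A\big)\xi. \tag{3.10}$$

If $\delta=0$, this holds for $\xi=e$ and

$$A=B=\begin{pmatrix}1&\mu^\star\\ \varsigma\mu^\star&1\end{pmatrix},$$

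and this pair has $\mu_{\mathbb R}=\mu^\star$.

If $\delta>0$, index rows and columns by $-m,\dots,m$. Let $X$ have ones in positions $(-k,-k+1)$ and $(0,k)$, and let $Y$ have ones in positions $(k,k-1)$ and $(0,-k)$, for $k=1,\dots,m$. All other entries are zero. Then $X$ is strictly upper triangular, $Y$ is strictly lower triangular, and each has column sums at most one.

Put $W=\alpha X+\delta Y$ and $\lambda=\alpha+\delta$. Define $\eta>0$ by $\eta_{-k}=(\alpha/\lambda)^k$ and $\eta_k=(\delta/\lambda)^k$ for $0\le k\le m$. Then $(W\eta)_j=\lambda\eta_j$ for $j\neq0$, while

$$(W\eta)_0=\delta\sum_{k=1}^m\Big(\frac\alpha\lambda\Big)^k+\alpha\sum_{k=1}^m\Big(\frac\delta\lambda\Big)^k=\lambda-\alpha\Big(\frac\alpha\lambda\Big)^m-\delta\Big(\frac\delta\lambda\Big)^m=:\lambda_m .$$

Hence $\rho(W)\ge\lambda_m$, and $\lambda_m\to\lambda$. For large $m$ we therefore have $t:=(2-\alpha)/\rho(W)<\mu_0$.

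Take $A=I+tX$ and $B=I-\varsigma tY$. The column sums give $\mu_{\mathbb R}\le t$. Equation (3.10) becomes $(2-\alpha)\xi=tW\xi$, which is satisfied by a Perron vector of $W$. □

**Remark 3.3.** For $\alpha=\delta=1$ the last example can be chosen with $t<1$. On this pair the standard Jacobi method converges by (a), whereas the standard Gauss–Seidel method (for $\varsigma=1$) has a cycle. This cannot happen under the hypotheses of [1].

**Remark 3.4.** The improvement over [1] is strict. Let $S$ be the lower shift matrix of order $m\ge2$, and take $A=I-tS^T$ and $B=I-tS$ with $0<t<1$, embedded in a CHLCP as above. Condition (1.2) fails for every $\Omega$, also with $A$ and $B$ exchanged. Since $\mu_{\mathbb R}\le t$, the standard Jacobi and accelerated Gauss–Seidel methods nevertheless converge with $\Omega=I$.

For every $\Omega$ and all splittings, the matrix (3.6) satisfies

$$V\le\langle A+B\Omega\rangle-|B\Omega-A|\le2\big(I-t(S+S^T)\big)\min\{I,\Omega\}.$$

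So no argument based on (3.6) covers this pair once $2t\cos\frac\pi{m+1}\ge1$.

### 3.4. Convergence theorems for the complex AOR method

**Theorem 3.4.** *Let $(\tilde A,\tilde B)$ be admissible with $\mu_{\mathbb C}<1$, and let*

$$0\le\beta\le\alpha<\frac2{1+\mu_{\mathbb C}}.$$

*Then CAOR converges for every $\gamma\in[0,\frac\pi2]^n$. Its asymptotic convergence factor is at most $|1-\alpha|+\alpha\mu_{\mathbb C}$.*

**Proof.** Write $J(\zeta)=J_L+J_U$, with $J_L$ strictly lower and $J_U$ strictly upper triangular. Dividing $a$ and $b$ by $\alpha$ multiplies $u$ and $v$ in (3.1) by $\alpha$. The matrices of Theorem 3.1 are therefore

$$G=\beta J_L,\qquad H=(1-\alpha)I+(\alpha-\beta)J_L+\alpha J_U. \tag{3.11}$$

Thus $|G|+|H|=|1-\alpha|I+\alpha|J|$, and $\theta_0=|1-\alpha|+\alpha\mu_{\mathbb C}<1$. □

**Remark 3.5.** Maximizing each entry of $|J(\zeta)|$ separately gives the explicit bound $\mu_{\mathbb C}\le\rho(\hat J)$, where $\hat J_{jj}=0$ and

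$$\hat J_{ij}=\frac{\big|\tilde a_{ij}\overline{\tilde b_{jj}}+\tilde b_{ij}\overline{\tilde a_{jj}}\big|+\big|\tilde a_{ij}\tilde b_{jj}-\tilde b_{ij}\tilde a_{jj}\big|}{2\operatorname{Re}\big(\tilde a_{jj}\overline{\tilde b_{jj}}\big)},\qquad i\ne j. \tag{3.12}$$

For a CLCP, all entries are maximal at $\zeta=e$. In that case $\mu_{\mathbb C}=\rho(\hat J)$, with $\hat J_{ij}=|\tilde a_{ij}|/\operatorname{Re}\tilde a_{jj}$.

We now prove a converse. Let $\mathcal E(\tilde A,\tilde B)$ be the set of pairs $(\tilde A',\tilde B')$ that have the same diagonals as $(\tilde A,\tilde B)$ and satisfy

$$(\tilde a'_{ij},\tilde b'_{ij})=\epsilon_{ij}(\tilde a_{ij},\tilde b_{ij}),\qquad \epsilon_{ij}\in\mathbb C,\quad|\epsilon_{ij}|\le1,\quad i\ne j.$$

**Theorem 3.5.** *Fix any $\tilde A,\tilde B\in\mathbb C^{n\times n}$ and any $\gamma\in[0,\frac\pi2]^n$.*

*(a) Problem (1.1) is uniquely solvable for every pair in $\mathcal E(\tilde A,\tilde B)$ and every $\tilde q$ if and only if $(\tilde A,\tilde B)$ is admissible and $\mu_{\mathbb C}<1$.*

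*(b) Let $0\le\beta\le\alpha\le1$ or $\beta\in\{0,\alpha\}$. Then CAOR converges for every pair in $\mathcal E(\tilde A,\tilde B)$ if and only if $(\tilde A,\tilde B)$ is admissible, $\mu_{\mathbb C}<1$ and $\alpha<2/(1+\mu_{\mathbb C})$.*

**Proof.** Passing to a pair in $\mathcal E$ multiplies the entries of $J(\zeta)$ by the factors $\epsilon_{ij}$, so it does not increase $\mu_{\mathbb C}$. Both sufficiency claims thus follow from Theorem 3.4. Convergence includes unique solvability, so for necessity we may assume unique solvability on $\mathcal E$.

*Step 1: admissibility.* The diagonal pair belongs to $\mathcal E$. Hence $(s,t)\mapsto as-bt$ is injective on $\mathcal C_j$, where $a=\tilde a_{jj}$ and $b=\tilde b_{jj}$.

Suppose that $\operatorname{Re}(a\bar b)=0$. Take $(u,v)=(b,-a)$, or $(u,v)=(1,0)$ if $a=b=0$. Then $(u,v)\neq0$, $au+bv=0$ and $\operatorname{Re}(\bar uv)=0$, so Lemma 3.3 contradicts injectivity.

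Suppose that $\operatorname{Re}(a\bar b)<0$, and put $c=a/b$. If $\gamma_j=\frac\pi2$, the pairs $(0,1)$ and $(-1/c,0)$ lie in $\mathcal C_j$ and have the same image. If $\gamma_j<\frac\pi2$, the pairs $(g_j,th_j)$ and $(0,(t-\mathrm ic)h_j)$ have the same image. Both lie in $\mathcal C_j$ for large $t>0$, because $h_j$ spans the lower edge of $K_j'$ and $\arg(t-\mathrm ic)$ is then small and positive. Each case contradicts injectivity, so the pair is admissible.

*Step 2: a segment of complementary pairs.* Fix $\zeta\in\mathbb T$ attaining $\mu_{\mathbb C}$, and let $\xi\ge0$, $\xi\ne0$, satisfy $|J(\zeta)|\xi=\mu_{\mathbb C}\xi$. By (3.2), Lemma 3.3 applies to the $j$th diagonal entries of $\Delta_u,\Delta_v$ and gives a phase $\phi_j$. Put $\Phi=\operatorname{diag}(\phi_j)$, $y=\Phi\xi$, $g=(g_j)$ and $h=(h_j)$. The pairs

$$z(\sigma)=g+\sigma\Delta_uy,\qquad w(\sigma)=h-\sigma\Delta_vy$$

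are complementary for small real $\sigma$. They are distinct because $D_{\tilde A}\Delta_u+D_{\tilde B}\Delta_v=I$.

Given $s_L,s_U\in[-1,1]$, we can choose the $\epsilon_{ij}$ so that the matrix (3.3) of $(\tilde A',\tilde B')$ at $\zeta$ is

$$J'=\Phi\big(s_L|J_L|+s_U|J_U|\big)\Phi^{-1}.$$

With $\tilde q=\tilde A'g-\tilde B'h$, we obtain

$$\tilde A'z(\sigma)-\tilde B'w(\sigma)-\tilde q=\sigma(I-J')y.$$

*Step 3: $\mu_{\mathbb C}<1$.* If $\mu_{\mathbb C}\ge1$, take $s_L=s_U=1/\mu_{\mathbb C}$. Then $J'y=y$, and the whole segment consists of solutions. This contradiction completes (a).

*Step 4: the bound on $\alpha$.* The bound is now automatic for $\alpha\le1$, so let $\beta\in\{0,\alpha\}$. For the diagonal pair, each step multiplies the residual by $1-\alpha$. This excludes $\alpha\ge2$.

Suppose that $2/(1+\mu_{\mathbb C})\le\alpha<2$. Then $\mu_{\mathbb C}>0$ and $s=(2-\alpha)/(\alpha\mu_{\mathbb C})\in(0,1]$. Let $G',H'$ be the matrices (3.11) formed from $J'$. One step maps $(z(\sigma),w(\sigma))$ to $(z(-\sigma),w(-\sigma))$ provided that $-(I-G')y=H'y$, that is,

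$$(2-\alpha)y=\big((2\beta-\alpha)J_L'-\alpha J_U'\big)y.$$

Take $s_U=-s$, with $s_L=-s$ if $\beta=0$ and $s_L=s$ if $\beta=\alpha$. The right-hand side is then $\alpha s\,\Phi|J|\xi=(2-\alpha)y$. So CAOR has a cycle of length two and does not converge. □

The complex Jacobi and Gauss–Seidel methods also converge on every problem covered by [1, Theorems 3.2 and 3.3], whatever the value of $\mu_{\mathbb C}$.

**Corollary 3.3.** *Suppose that the real form has positive diagonals and $\mu_{\mathbb R}<1$. Then CAOR converges for $\alpha=1$ and $0\le\beta\le1$. This applies, in particular, when $A$ is an $H_+$-matrix and (1.2) holds.*

**Proof.** The matrices $T_0,T_1,T_2$ couple only the indices $j$ and $j+n$. Hence the real form $P_A$ of $\tilde P_A$ is obtained from $A$ by keeping the diagonal and multiplying each other entry by $1$, $\beta$ or $0$. It follows that $\langle P_A\rangle-|Q_A|=\langle A\rangle$, and likewise for $B$. Remark 3.1 and Corollary 3.1 give convergence. The last claim holds because (1.2) implies $\langle B\rangle\Omega\ge\langle A\rangle$. □

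**Remark 3.6.** Let $\gamma=\frac\pi4e$, $T_0=T_2^{-1}$ and $\Omega=D_AD_B^{-1}$. If $\tilde A,\tilde B$ have real positive diagonals and $\beta=0$, then MAOR and CAOR coincide, since both have $P_A=D_A/\alpha$ and $P_B=D_B/\alpha$. Theorems 3.4 and 3.5 then apply to MAOR itself.

In general the complex splitting is needed. With the same choices, $n=1$, $\tilde A=1+\mathrm i$ and $\tilde B=1$, we have $\mu_{\mathbb C}=0$. However, near a solution with $z>0$, the standard Jacobi method multiplies the error by $I-A$, which is a rotation through a right angle.

## 4. Examples

We apply the results analytically to the test problems of [1, Section 4]. With $S$ the lower shift matrix of order $m$, their matrices have the form

$$\mathcal T(d;s_1,s_2;s_3,s_4)=dI+I\otimes(s_1S+s_2S^T)+(s_3S+s_4S^T)\otimes I.$$

- **Problem 4.1** (diagonal shift 4): $\tilde A=\mathcal T(8;-1-\mathrm i,-1-\mathrm i;-1,-1)$ and $\tilde B=I$.
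- **Problem 4.2** (diagonal shift 3): $\tilde A=\mathcal T(7;-\frac32-\mathrm i,-\frac12-\mathrm i;-\frac32,-\frac12)$ and $\tilde B=\mathcal T(4;-\frac14,-\frac14;-\frac14,-\frac14)$.
- **Problem 4.3:** $\tilde A=\mathcal T(4-4\mathrm i;-\frac32-4\mathrm i,-\frac12;-\frac32,-\frac12)$ and $\tilde B=\mathcal T(4-4\mathrm i;\frac12,\frac12;\frac12,\frac12)$.
- **Problem 4.4:** $\tilde A=\mathcal T(4-4\mathrm i;-1,-\mathrm i;-\mathrm i,-1)$ and $\tilde B=\mathcal T(4-4\mathrm i;-\mathrm i,-\frac{\mathrm i}2;-1,-\frac12)$.

### 4.1. Convergence for all angles

In each case (3.12) gives $\hat J=\mathcal T(0;t_1,t_2;t_3,t_4)$, so

$$\mu_{\mathbb C}\le\rho(\hat J)=2\big(\sqrt{t_1t_2}+\sqrt{t_3t_4}\big)\cos\frac\pi{m+1}.$$

By Theorem 3.4, the ranges in Table 1 hold for every $m$, every $\gamma\in[0,\frac\pi2]^n$ and $0\le\beta\le\alpha$.

**Table 1.** Bounds for the test problems. The values $t_l$ are rounded upwards.

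| Problem | $(t_1,t_2,t_3,t_4)$ | Bound on $\mu_{\mathbb C}$ | CAOR converges for |
|---|---|---|---|
| 4.1 | (0.177, 0.177, 0.125, 0.125) | 0.61 | $\alpha\le1.24$ |
| 4.2 | (0.260, 0.170, 0.215, 0.072) | 0.67 | $\alpha\le1.19$ |
| 4.3 | (0.760, 0.089, 0.266, 0.089) | 0.83 | $\alpha\le1.09$ |
| 4.4 | (0.250, 0.177, 0.250, 0.177) | 0.85 | $\alpha\le1.08$ |

Problem 4.2 is also run in [1] without the shift. For large $m$ its matrix $\tilde A$ is then not an H-matrix, and Theorem 3.4 does not apply.

### 4.2. Comparison with the condition on the real form

Consider Problem 4.1 with all angles equal to $\gamma_0\in(0,\frac\pi2)$. For $T_0=2\operatorname{diag}(I,-I)$, the matrix $A$ has the principal submatrix

$$8\begin{pmatrix}\cot\gamma_0&\cot\gamma_0\\-1&1\end{pmatrix}.$$

Its comparison matrix is singular, so $A$ is never an H-matrix.

For $T_0=T_2^{-1}$, put $c=\cos2\gamma_0$, $s=\sin2\gamma_0$ and $\tilde A=A_R+\mathrm iA_I$. Then

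$$A=\frac1{2\sin^2\gamma_0}\begin{pmatrix}A_R&cA_R+sA_I\\ cA_R-sA_I&A_R\end{pmatrix}.$$

Let $\chi=\cos\frac\pi{m+1}$, and let $\xi>0$ be the Kronecker square of a Perron vector of $S+S^T$. Using $|c\pm s|\ge s-|c|$, we find

$$2\sin^2\gamma_0\,\langle A\rangle\begin{pmatrix}\xi\\\xi\end{pmatrix}\le\Big(8-4\chi-8|c|-2\chi\sqrt{1-c^2}\Big)\begin{pmatrix}\xi\\\xi\end{pmatrix}.$$

The scalar factor is convex in $|c|$. For $m\ge8$ it is negative both at $|c|=\cos\frac{2\pi}5$ and at $|c|=1$. Hence, for $m\ge8$ and $\gamma_0\notin(\frac\pi5,\frac{3\pi}{10})$, the matrix $A$ is not an H-matrix in either formulation. Theorems 3.2 and 3.3 of [1] do not apply to these problems, whereas Table 1 covers all of them.

## 5. Conclusions

For real forms with positive diagonals, the standard and accelerated modulus-based AOR methods converge under a column-wise condition that is strictly weaker than the hypotheses of [1]. For $\Omega=D_AD_B^{-1}$ and $0\le\beta\le\alpha<2$, the resulting threshold on $\mu_{\mathbb R}$ is optimal when $\alpha\ge1$ or $\delta=0$.

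Splitting the complex matrices gives a condition that does not depend on the angles. It is necessary and sufficient for convergence on the class $\mathcal E(\tilde A,\tilde B)$ when $0\le\beta\le\alpha\le1$ or $\beta\in\{0,\alpha\}$.

These optimality results concern classes of problems, and a method may converge on an individual problem outside the stated ranges. We have not determined the optimal threshold in Theorem 3.3 for $\alpha<1$ and $\delta>0$, or the exact range of CAOR for $\alpha>1$ and $0<\beta<\alpha$.

## Acronyms

| Acronym | Meaning |
|---|---|
| AMAOR | Accelerated modulus-based AOR |
| AOR | Accelerated over-relaxation |
| CAOR | Complex AOR |
| CHLCP | Complex-valued horizontal linear complementarity problem |
| CLCP | Complex linear complementarity problem |
| HLCP | Horizontal linear complementarity problem |
| MAOR | Modulus-based AOR |
| SOR | Successive over-relaxation |
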